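\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathcal C}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathcal R}
\newcommand{\FF}{\mathcal F}
\newcommand{\MM}{\mathcal M}
\newcommand{\UU}{\mathbb U}
\DeclareMathOperator{\dist}{dist}

\title[Compactness modulo late controls]{Compactness Modulo Late Controls and
Approximate Controllability for Nonautonomous Integrodifferential Equations
with State-dependent Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Diop, Elghandouri and Ezzinbi showed that an integrodifferential equation with
state-dependent delay and bounded nonlinearity inherits approximate
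controllability on $[0,\tau]$ from its linear part, for a class of compact
parabolic evolution systems $U(t,s)$. We require only that each $U(\tau,s)$,
$s<\tau$, be compact modulo the states generated by controls acting on
$[s,\tau]$, and that the resolvent operator be a Volterra perturbation of $U$.
The result holds in arbitrary Banach spaces, and finitely many coordinates of
the target are reached exactly. Outside the compact case, the bounded
nonlinearity is assumed Lipschitz on bounded sets, and the continuous delay is
assumed nonnegative and bounded on bounded sets. Under a second, symmetric
assumption on the resolvent operator, and for the usual weighted phase spaces,
the new condition is also necessary. When it fails, a Lipschitz nonlinearity
with arbitrarily small supremum and arbitrarily small constant delay destroys
approximate controllability. Applications are given to heat equations with
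memory, a parabolic system and the wave equation.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

In a material with memory, the heat flux depends on past temperature gradients.
This leads to equations such as
\[
\frac{\partial y(t,\xi)}{\partial t}=\Delta y(t,\xi)
+\int_0^tC(t,s)\Delta y(s,\xi)\,ds+f(t,\xi),
\]
see \cite{Pruss}. For such equations the resolvent operator of Grimmer
\cite{Grimmer} takes the place of a semigroup. If the source $f$ responds to the
temperature after a time that itself depends on the temperature, the delay is
state-dependent; see \cite{HKWW} for models of this kind.

A control system is approximately controllable when its reachable final states
are dense. A basic question is whether this property survives the addition of a
bounded nonlinear term. We study it for the equation
\begin{equation}\label{eq}
\left\{\begin{array}{l}
x'(t)=-A(t)x(t)+\displaystyle\int_0^tG(t,s)x(s)\,ds
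+F(t,x_{\rho(t,x_t)})+Bu(t),\quad t\in[0,\tau],\\[8pt]
x(t)=\phi(t),\quad t\le0.
\end{array}\right.
\end{equation}
The state space $X$ and the control space $\UU$ are real Banach spaces, and
$B:\UU\to X$ is linear and bounded. The linear operators $A(t)$ and $G(t,s)$ are
defined on a common dense domain $D(A)$, and $x_t(\theta)=x(t+\theta)$ for
$\theta\le0$. We write $U(t,s)$ for the evolution system generated by $-A(t)$.

Two earlier approaches are relevant here. The first uses compactness and a fixed
point theorem; see \cite{NS,Mah1,Fu,AMD}. The closest result is
\cite[Theorem 5.1]{DEE}. There the authors proved that \eqref{eq} is
approximately controllable if its linear part is, if $F$ is bounded and suitably
continuous, and if $U(t,s)$ is compact for $t>s$. They also assumed that the
equation is parabolic, that the resolvent operator commutes with the fractional
powers of $A(t)$, that $X$ is separable with uniformly convex dual, and that
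$\UU$ is a Hilbert space. In the recent paper \cite{JAM}, compactness is removed
from the existence theory for integrodifferential inclusions, but it is kept for
controllability. The second approach lets the control act only on a short final
interval, during which a bounded nonlinearity has little effect; see
\cite{BG,GL,HP}. It needs the linear part to be approximately controllable on
arbitrarily short final intervals.

Our purpose is to determine how much compactness is needed. Let $\RR_s$ be the
closure of the set of final states that the linear equation reaches from rest
with controls acting on $[s,\tau]$. Let $q_s:X\to X/\RR_s$ be the quotient map.
We introduce the condition
\begin{enumerate}
\item[\textbf{(K)}] $q_sU(\tau,s)$ is compact for every $s\in[0,\tau[$.
\end{enumerate}
It holds in the first approach because $U(\tau,s)$ is compact, and in the second
because $q_s=0$. We prove the following results.

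\begin{enumerate}
\item[1)] Suppose that the resolvent operator is a Volterra perturbation of $U$,
as it is in \cite{DEE}. Then \textbf{(K)} and the approximate controllability of
the linear part imply that of \eqref{eq}, for the data of
Definition~\ref{adm}. These include all data of \cite[Theorem 5.1]{DEE}. With no
compactness, they include bounded continuous $F$ that are Lipschitz on bounded
sets, with a continuous $\rho(t,\psi)\le t$ that is bounded on bounded sets.
Finitely many linear functionals of the final state can also be prescribed
exactly (Theorem~\ref{main}), a property studied in \cite{Mah2} under the name
of finite-approximate controllability.

\item[2)] Under the additional assumptions $\mathbf{(H_3)}$ on the resolvent
operator and $\mathbf{(H_4)}$ on the phase space, \textbf{(K)} is necessary for
all bounded Lipschitz perturbations to be approximately controllable
(Theorems~\ref{conv} and~\ref{iff}). Assumption $\mathbf{(H_3)}$ holds when
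$G=0$ and for the equations in 3).

\item[3)] If $A(t)=A-b(t)I$ and $G(t,s)=-C(t,s)A$, with scalar $C^1$ functions
$b$ and $C$, the criterion does not depend on $b$ or $C$
(Theorem~\ref{scalar}). We also give a parabolic system that satisfies the
criterion and is outside both earlier approaches. A variant of it shows that
compactness cannot simply be deleted from \cite[Theorem 5.1]{DEE}
(Proposition~\ref{cascade}).
\end{enumerate}

The proof of 1) combines the two earlier approaches, using a fixed point argument
in $X/\RR_s$ and a late control inside $\RR_s$. The proof of 2) adapts ideas of
Klee \cite{Klee} and of Lin and Sternfeld \cite{LS} on maps without fixed points.
We know of no earlier necessary and sufficient condition of this type.

Throughout, $V$ is a Banach space continuously embedded in $X$, and
$\C=C([0,\tau];V)$. In \cite{DEE}, $V$ is a fractional power space
$X_\alpha(t_0)$, and the choice $V=X$ is always allowed. The indicator function
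of a set $E$ is $\mathbf 1_E$, and $c$ denotes a constant that may change from
line to line.

Section~\ref{sec2} collects the assumptions and the tools. Section~\ref{sec3}
treats the linear part, and Section~\ref{sec4} the existence of mild solutions.
The main results are proved in Section~\ref{sec5} and applied in
Section~\ref{sec6}.

\section{Preliminaries}\label{sec2}

\subsection{Resolvent operators}

By a \emph{kernel} we mean a strongly continuous family
$Q(t,s)\in\mathcal L(X)$, $0\le s\le t\le\tau$. Its Volterra operator
\[
(\mathbf Qf)(t)=\int_0^tQ(t,s)f(s)\,ds
\]
maps $L^1(0,\tau;X)$ into $C([0,\tau];X)$. By the Neumann series, $I+\mathbf Q$ is
invertible on $C([0,s];X)$ for every $s\le\tau$, and its inverse preserves the
property of vanishing on an initial interval.

A resolvent operator \cite{Grimmer} is a kernel $R$ with $R(s,s)=I$ which leaves
$D(A)$ invariant and is strongly continuous for the graph norm. In addition, for
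$z\in D(A)$, the function $R(t,s)z$ is of class $C^1$ and
\begin{equation}\label{res}
\begin{aligned}
\partial_tR(t,s)z&=-A(t)R(t,s)z+\int_s^tG(t,r)R(r,s)z\,dr,\\
\partial_sR(t,s)z&=R(t,s)A(s)z-\int_s^tR(t,r)G(r,s)z\,dr.
\end{aligned}
\end{equation}
We suppose that $R$ exists. Of $U$ we use only that it is a kernel with
$U(s,s)=I$ and $U(t,r)U(r,s)=U(t,s)$. Let $S$ and $S_0$ be the Volterra operators
of $R$ and $U$, and put
\[
Lf=(Sf)(\tau),\qquad M_\tau=\sup_{s\le t}\|R(t,s)\|_{\mathcal L(X)}.
\]

The next two assumptions are in force in Sections~\ref{sec2}--\ref{sec5}.
\begin{enumerate}
\item[$\mathbf{(H_1)}$] There is a kernel $Q$ such that
\[
R(t,s)z=U(t,s)z+\int_s^tU(t,r)Q(r,s)z\,dr,\qquad z\in X.
\]
\item[$\mathbf{(H_2)}$] For $s<t$, the family $R(t,s)$ is strongly continuous
with values in $\mathcal L(X,V)$, and
$\|R(t,s)\|_{\mathcal L(X,V)}\le M(t-s)^{-\beta}$ for some $M>0$ and
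$0\le\beta<1$.
\end{enumerate}
By Fubini's theorem, $\mathbf{(H_1)}$ gives $S=S_0(I+\mathbf Q)$. If $V=X$, then
$\mathbf{(H_2)}$ is automatic with $\beta=0$. We fix a finite exponent
$\kappa>1/(1-\beta)$. When $\beta=0$ we also allow $\kappa=1$.

\begin{lem}\label{lemS}
The operator $S$ is bounded from $L^\kappa(0,\tau;X)$ into $\C$. If $K\subset X$
is compact, then $S$ maps the measurable $K$-valued functions into a relatively
compact subset of $\C$.
\end{lem}

\begin{proof}
H\"older's inequality gives $\|(Sf)(t)\|_V\le c\|f\|_{L^\kappa}$. Take a
continuous $\vartheta:\mathbb R\to[0,1]$ equal to $0$ on $]-\infty,1]$ and to $1$
on $[2,\infty[$. The family
$R_\epsilon(t,s)=\vartheta((t-s)/\epsilon)R(t,s)$, extended by zero, is strongly
continuous from $[0,\tau]^2$ into $\mathcal L(X,V)$. Its Volterra operator
$S_\epsilon$ takes values in $\C$, and
\[
\sup_t\|(Sf-S_\epsilon f)(t)\|_V\le c\,\epsilon^{1-\beta}\|f\|_\infty .
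\]
Thus $Sf\in\C$ for bounded $f$, and by density for all $f\in L^\kappa$.

On $[0,\tau]^2\times K$, the map $(t,s,z)\mapsto R_\epsilon(t,s)z\in V$ is
uniformly continuous, and the closed convex hull of its range is compact. The
Arzel\`a--Ascoli theorem gives the second assertion for $S_\epsilon$, and the
estimate above transfers it to $S$.
\end{proof}

The next lemma places the setting of \cite{DEE} within ours.

\begin{lem}\label{lemDEE}
Under the assumptions of \cite[Theorem 5.1]{DEE}, $\mathbf{(H_1)}$ and
$\mathbf{(H_2)}$ hold with $V=X_\alpha(t_0)$. Moreover, $R(\cdot,0)z\in\C$ for
$z\in V$, and $S:L^\infty(0,\tau;X)\to\C$ is compact.
\end{lem}

\begin{proof}
Assumption $\mathbf{(H_1)}$ is \cite[Lemma 2.11]{DEE}. Let
$\alpha<\alpha'<\beta<1$. By \cite[Lemma 2.14]{DEE},
$\|A^\beta(t)R(t,s)\|\le c(t-s)^{-\beta}$, and $A^{\alpha'}(t_0)A^{-\beta}(t)$ is
assumed there to be uniformly bounded. Hence
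\[
\|A^{\alpha'}(t_0)R(t,s)\|\le c(t-s)^{-\beta}.
\]
Together with the moment inequality
$\|z\|_V\le c\|z\|^{1-\alpha/\alpha'}\|A^{\alpha'}(t_0)z\|^{\alpha/\alpha'}$, this
gives $\mathbf{(H_2)}$. Since $R(t,0)$ commutes with $A^\alpha(t_0)$, it is
strongly continuous on $V$.

For $\|f\|_\infty\le1$ we have $Sf=S_0g$ with $\|g\|_\infty\le c$, so that
\[
\|(Sf)(t)-U(t,r)(Sf)(r)\|\le c(t-r),\qquad r<t.
\]
As $U(t,r)$ is compact, the values $(Sf)(t)$ form a relatively compact subset of
$X$ for each $t$. For fixed $r$, the functions $U(\cdot,r)(Sf)(r)$ are therefore
equicontinuous. Taking $r$ close to $t$ gives equicontinuity of the functions $Sf$
at each $t>0$, and at $t=0$ it is clear. These functions are thus relatively
compact in $C([0,\tau];X)$. They are uniformly bounded in $D(A^{\alpha'}(t_0))$,
so the moment inequality makes them relatively compact in $\C$.
\end{proof}

\subsection{Phase space}

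The phase space $\HH$ is a normed space of functions from $]-\infty,0]$ into $V$
with the following standard property \cite{HMN}.
\begin{enumerate}
\item[$\mathbf{(A)}$] There is $H\ge1$ such that, whenever $x_0\in\HH$ and
$x|_{[0,\tau]}\in\C$, the map $t\mapsto x_t$ is continuous from $[0,\tau]$ into
$\HH$ and
\[
\|x_t\|_\HH\le H\Big(\|x_0\|_\HH+\sup_{0\le r\le t}\|x(r)\|_V\Big).
\]
\end{enumerate}
An example is the space $C_\gamma$, $\gamma>0$, of continuous $\psi$ for which
$e^{\gamma\theta}\psi(\theta)$ has a limit at $-\infty$, with the norm
$\sup_{\theta\le0}e^{\gamma\theta}\|\psi(\theta)\|_V$.

Let $\phi\in\HH$, let $\rho:[0,\tau]\times\HH\to\,]-\infty,\tau]$ be continuous,
and let $F:[0,\tau]\times\HH\to X$. Denote by $\Lambda$ the set of nonpositive
values of $\rho$. The elements of $\C_\phi=\{x\in\C:x(0)=\phi(0)\}$ are extended
by $\phi$ to negative times. We put
\[
x^0(t)=R(t,0)\phi(0),\qquad \FF(x)(t)=F(t,x_{\rho(t,x_t)}).
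\]

\begin{defn}\label{adm}
The triple $(\phi,\rho,F)$ is \emph{admissible} if the following conditions hold.
\begin{enumerate}
\item[1)] $x^0\in\C$, and $\phi_r\in\HH$ for $r\in\Lambda$.
\item[2)] There is $m\in L^\kappa(0,\tau)$ such that, for almost every $t$,
$\|F(t,\psi)\|\le m(t)$ for all $\psi\in\HH$.
\item[3)] Each $F(t,\cdot)$ is continuous. For $x\in\C_\phi$, the function $\FF(x)$
is strongly measurable, and $r\mapsto F(t,x_r)$ is continuous on
$\Lambda\cup[0,\tau]$ for each $t$.
\item[4)] At least one of the following holds.
\begin{enumerate}
\item[(a)] The set $S\FF(\C_\phi)$ is relatively compact in $\C$.
\item[(b)] $F$ is continuous, and is Lipschitz in $\psi$ on bounded sets,
uniformly in $t$. The function $\rho$ is bounded on bounded sets and
$\rho(t,\psi)\le t$. The map $r\mapsto\phi_r$ is continuous from
$\overline\Lambda$ into $\HH$.
\end{enumerate}
\end{enumerate}
\end{defn}

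By Lemma~\ref{lemDEE}, the data of \cite[Theorem 5.1]{DEE} are admissible of type
(a). Condition (b) implies 3), involves no smallness, and asks no Lipschitz
continuity of $\rho$. Its last requirement holds for every $\phi$ when
$\HH=C_\gamma$.

\begin{defn}
A \emph{mild solution} of \eqref{eq} for a control $u\in L^2(0,\tau;\UU)$ is a
function $x\in\C_\phi$ such that
\begin{equation}\label{mild}
x=x^0+S(\FF(x)+Bu).
\end{equation}
Equation \eqref{eq} is \emph{approximately controllable} on $[0,\tau]$ if the final
values $x(\tau)$ of its mild solutions, taken over all controls, are dense in $X$.
\end{defn}

As in \cite{DEE}, uniqueness of mild solutions is not required.

\subsection{Compact and noncompact maps}

The Kuratowski measure $\chi(\mathcal D)$ of a bounded set $\mathcal D$ is the
infimum of those $\eta>0$ for which $\mathcal D$ is a finite union of sets of
diameter at most $\eta$. Darbo's theorem \cite{Darbo} states that a continuous
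self-map $\mathcal P$ of a nonempty bounded closed convex subset of a Banach space
has a fixed point if, for some $k<1$,
$\chi(\mathcal P(\mathcal D))\le k\chi(\mathcal D)$ for all subsets $\mathcal D$.

In the next two lemmas, $E$ and $Y$ are real Banach spaces and
$T\in\mathcal L(E,Y)$. The first is the usual Schauder projection. It replaces the
duality mapping used in \cite{DEE}.

\begin{lem}\label{sel}
Let $K\subset Y$ be nonempty and relatively compact, and suppose that
$\sup_{a\in K}\dist(a,TE)<\varepsilon$. Then there is a continuous map
$\sigma:Y\to E$ with relatively compact range such that
$\|a-T\sigma(a)\|\le\varepsilon$ for $a\in K$.
\end{lem}

\begin{proof}
Cover $\overline K$ by finitely many open balls of radius $\varepsilon$ with
centres $Te_i$. Put $w_i(a)=(\varepsilon-\|a-Te_i\|)^+$ and
\[
\sigma(a)=\frac{\sum_iw_i(a)e_i}{\dist(a,K)+\sum_iw_i(a)} .
\]
The denominator never vanishes. For $a\in K$, the point $T\sigma(a)$ is a convex
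combination of points within $\varepsilon$ of $a$.
\end{proof}

Lin and Sternfeld \cite{LS} proved that a noncompact closed convex set has a
Lipschitz self-map whose displacement is bounded away from zero. We need a version
in which the map lifts through a given operator. The idea of shifting along a ray
goes back to Klee \cite{Klee}.

\begin{lem}\label{ray}
If $T$ is not compact, then for every $\epsilon>0$ there is a Lipschitz map
$\Phi:Y\to E$ such that
\[
\sup_{a\in Y}\|\Phi(a)\|\le\epsilon\qquad\text{and}\qquad
\inf_{a\in Y}\|a+T\Phi(a)\|>0 .
\]
\end{lem}

\begin{proof}
It suffices to find a bounded $\Phi$, since $\Phi$ may be replaced by
$a\mapsto\delta\Phi(a/\delta)$ with $\delta>0$ small. We may also assume
$\|T\|=1$.

\textbf{Step (1): a ray.} The image of the unit ball is bounded but not totally
bounded. Hence there is $c_0\in\,]0,1]$ such that it lies in the
$c_0$-neighbourhood of no finite-dimensional subspace. Choose inductively
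$e_n\in E$, $n\ge1$, with
\[
\|e_n\|\le1,\qquad \dist(Te_n,Y_{n-1})\ge c_0,
\]
where $Y_n=\operatorname{span}\{Te_1,\dots,Te_n\}$ and $Y_0=\{0\}$. Define
$e:\mathbb R\to E$ by $e(t)=0$ for $t\le0$, $e(n)=e_n$, and affine interpolation.
Then $e$ and $\gamma=Te$ are $2$-Lipschitz. With $\eta=c_0^2/15$ we have
\begin{equation}\label{sep}
\|\gamma(t)-\mu\gamma(t')\|\ge5\eta
\quad\text{for } t\ge1,\ t'\le t-2,\ \mu\in\mathbb R.
\end{equation}
Indeed, write $t=n+\lambda$ with $n$ an integer and $0\le\lambda<1$. Then
$\gamma(t')\in Y_{n-1}$, while
\[
\dist(\gamma(t),Y_{n-1})\ge\max\{\lambda c_0,\ c_0-2\lambda\}\ge c_0^2/3 .
\]

\textbf{Step (2): a coordinate near the ray.} Let
$d(a)=\dist(a,\gamma(\mathbb R))$. If $d(a)<3\eta/2$, put
\[
w_a(t)=(2\eta-\|a-\gamma(t)\|)^+\quad(t\ge0),\qquad
\theta(a)=\frac{\int_0^\infty t\,w_a(t)\,dt}{\int_0^\infty w_a(t)\,dt}.
\]
The function $w_a$ is $2$-Lipschitz and exceeds $\eta/2$ somewhere, so
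$\int w_a\ge\eta^2/16$. Let $a,a'$ be two such points with $\|a-a'\|\le\eta$. If
$w_a+w_{a'}$ is positive at $t$ and at $t'$, then
$\|\gamma(t)-\gamma(t')\|<5\eta$, and \eqref{sep} gives $|t-t'|<2$. Thus $w_a$ and
$w_{a'}$ vanish outside a common interval of length $2$. In particular $\theta(a)$
is well defined and lies in this interval. Moreover,
\[
|\theta(a')-\theta(a)|\int w_{a'}
=\Big|\int(t-\theta(a))(w_{a'}(t)-w_a(t))\,dt\Big|\le4\|a-a'\| .
\]
So $\theta$ is locally Lipschitz, with the uniform constant $64/\eta^2$.

\textbf{Step (3): the map.} Choose bounded Lipschitz functions $\nu,\mu$ on
$[0,\infty[$ with
\[
\begin{array}{ll}
\nu=4\ \text{ on }[0,\eta/3],\qquad&\nu=-4\ \text{ on }[2\eta/3,\infty[,\\
\mu=1\ \text{ on }[0,2\eta/3],&\mu=0\ \text{ on }[\eta,\infty[.
\end{array}
\]
Set $\Phi(a)=-\mu(d(a))\,e\big(\theta(a)+\nu(d(a))\big)$ if $d(a)<3\eta/2$, and
$\Phi(a)=0$ otherwise. This map is bounded and locally Lipschitz with a uniform
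constant. By subdividing segments, it is Lipschitz on $Y$.

Let $g=-T\Phi(a)$. When $d(a)\le\eta$, fix $t\ge0$ with $w_a(t)>0$, so that
$\|a-\gamma(t)\|<2\eta$ and $|t-\theta(a)|\le2$. There are three cases.
\begin{itemize}
\item If $d(a)\le\eta/3$, then $g=\gamma(\theta(a)+4)$ and
$t\le(\theta(a)+4)-2$. By \eqref{sep}, $\|a-g\|\ge3\eta$.
\item If $2\eta/3\le d(a)\le\eta$ and $\theta(a)>4$, then $g$ is a multiple of
$\gamma(\theta(a)-4)$, with $t>2$ and $\theta(a)-4\le t-2$. By \eqref{sep},
$\|a-g\|\ge3\eta$.
\item In all other cases, $d(a)>\eta/3$ and $g\in\gamma(\mathbb R)$; note that
$0\in\gamma(\mathbb R)$. Hence $\|a-g\|>\eta/3$.\qedhere
\end{itemize}
\end{proof}

\section{Controllability results for the linear part}\label{sec3}

The linear part of \eqref{eq} is the equation with $F=0$. For $0\le s\le\tau$, the
space introduced in Section~\ref{sec1} is
\[
\RR_s=\overline{\{LBu:\ u\in L^2(0,\tau;\UU),\ u=0\text{ on }[0,s]\}}\subset X .
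\]
Bounded controls give the same closure. The spaces $\RR_s$ decrease as $s$
increases, and $\RR_\tau=\{0\}$. The linear part is approximately controllable on
$[0,\tau]$ exactly when $\RR_0=X$.

\begin{rem}
For $s<\tau$, the dual of $X/\RR_s$ is the space of those $x^*\in X^*$ for which
$B^*R(\tau,t)^*x^*=0$ on $[s,\tau]$. Thus \textbf{(K)} says that $U(\tau,s)^*$ is
compact on the adjoint states that cannot be observed during $[s,\tau]$.
\end{rem}

\begin{lem}\label{lemK}
\begin{enumerate}
\item[(i)] If $q_tU(\tau,t)$ is compact for all $t<\tau$ close to $\tau$, then
\textup{\textbf{(K)}} holds.
\item[(ii)] If \textup{\textbf{(K)}} holds, $s<\tau$ and $m\in L^1(0,\tau)$, then
the set
\[
\{q_sLf:\ f\in L^1(0,\tau;X),\ \|f(t)\|\le m(t)\text{ a.e.}\}
\]
is relatively compact in $X/\RR_s$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $s\le t<\tau$. Since $\RR_t\subset\RR_s$, the map $q_s$ factors through $q_t$.
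So if $q_tU(\tau,t)$ is compact, then so are $q_sU(\tau,t)$ and
$q_sU(\tau,s)=q_sU(\tau,t)U(t,s)$. This proves (i).

For (ii), put $g=(I+\mathbf Q)f$. Then $\|g(r)\|\le m(r)+c\|m\|_{L^1}$ and
\[
q_sLf=q_sU(\tau,t)(S_0g)(t)+q_s\int_t^\tau U(\tau,r)g(r)\,dr .
\]
For fixed $t$, the first term ranges over a relatively compact set. The second tends
to $0$ as $t\to\tau$, uniformly in $f$.
\end{proof}

For the necessity of \textbf{(K)}, and only there, we use the mirror image of
$\mathbf{(H_1)}$.
\begin{enumerate}
\item[$\mathbf{(H_3)}$] There is a kernel $\widetilde Q$ such that
\[
R(t,s)z=U(t,s)z+\int_s^t\widetilde Q(t,r)U(r,s)z\,dr,\qquad z\in X.
\]
\end{enumerate}
It gives $S=(I+\widetilde{\mathbf Q})S_0$. If $G=0$, then $R=U$, and both
$\mathbf{(H_1)}$ and $\mathbf{(H_3)}$ hold with zero kernels.

The next lemma produces the state $U(\tau,s)z$ by a late force, and predicts the
final state from the past of the trajectory.

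\begin{lem}\label{lemJ}
Let $0\le s<s'<\tau$.
\begin{enumerate}
\item[(i)] There is a bounded linear map $J:X\to C([0,\tau];X)$ such that $Jz=0$ on
$[0,s']$ and $LJz=U(\tau,s)z$ for all $z\in X$.
\item[(ii)] Under $\mathbf{(H_3)}$, there is a bounded linear map
$\Pi:C([0,s];X)\to X$ such that $\Pi\big((Sf)|_{[0,s]}\big)=L(\mathbf 1_{[0,s]}f)$ for
all $f\in L^1(0,\tau;X)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Take a continuous function $\omega$ on $[0,\tau]$ that vanishes on $[0,s']$ and
has integral $1$. Put $Jz=(I+\mathbf Q)^{-1}[\omega(\cdot)U(\cdot,s)z]$, the bracket
being $0$ on $[0,s']$. Then
\[
LJz=\int_{s'}^\tau\omega(t)U(\tau,t)U(t,s)z\,dt=U(\tau,s)z .
\]

(ii) Given $w\in C([0,s];X)$, let $\bar w=(I+\widetilde{\mathbf Q})^{-1}w$ on
$[0,s]$, and $\bar w(t)=U(t,s)\bar w(s)$ for $t\ge s$. Set
$\Pi w=\big((I+\widetilde{\mathbf Q})\bar w\big)(\tau)$. If $w=(Sf)|_{[0,s]}$, then
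$\bar w=S_0(\mathbf 1_{[0,s]}f)$ on $[0,\tau]$, and so
$\Pi w=L(\mathbf 1_{[0,s]}f)$.
\end{proof}

\section{Existence of mild solutions of equation \eqref{eq}}\label{sec4}

In this section $(\phi,\rho,F)$ is admissible. Because the delay depends on the
state, $\FF$ need not be Lipschitz even when $F$ is. However, changing only the
delay moves the argument of $F$ along a compact curve, and this is enough for
Darbo's theorem.

\begin{lem}\label{cond}
The map $\FF:\C_\phi\to L^\kappa(0,\tau;X)$ is continuous and has bounded range. For
each bounded set $\mathcal E\subset\C_\phi$ there is an equivalent norm on $\C$ for
which
\[
\chi(S\FF(\mathcal D))\le\tfrac12\chi(\mathcal D)
\quad\text{for all }\mathcal D\subset\mathcal E .
\]
\end{lem}

\begin{proof}
\textbf{Step (1): continuity.} Let $x^n\to x$ in $\C_\phi$ and fix $t$. By
$\mathbf{(A)}$, $r_n=\rho(t,x^n_t)$ tends to $r=\rho(t,x_t)$. For the indices with
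$r_n\le0$ we have $x^n_{r_n}=x_{r_n}$. If infinitely many indices satisfy $r_n>0$,
then $r\ge0$, and $\mathbf{(A)}$ gives $x^n_{r_n}\to x_r$ along them. By condition 3)
of Definition~\ref{adm}, $\FF(x^n)(t)\to\FF(x)(t)$. The first assertion now follows
from condition 2) and dominated convergence.

\textbf{Step (2): the estimate.} In case (a) the left side is zero. In case (b)
there is $h>0$ such that, for $x\in\mathcal E$, all values $\rho(t,x_t)$ lie in the
compact set
\[
\Sigma=(\overline\Lambda\cap[-h,0])\cup[0,\tau].
\]
Each map $r\mapsto x_r$ is continuous on $\Sigma$, and the set
$\{x_r:x\in\mathcal E,\ r\in\Sigma\}$ is bounded. Let $\ell$ be a Lipschitz constant
of $F$ on this set. We use the norm $\|x\|_\lambda=\sup_te^{-\lambda t}\|x(t)\|_V$,
with $\lambda$ so large that
\[
M\ell H\int_0^\tau r^{-\beta}e^{-\lambda r}\,dr\le\tfrac14 .
\]

Let $\mathcal D'\subset\mathcal E$ have diameter at most $\eta$, and fix
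$\bar x\in\mathcal D'$. For $x\in\mathcal D'$ put
$f_x(t)=F(t,\bar x_{\rho(t,x_t)})$. These continuous functions take values in the
compact set $F([0,\tau]\times\{\bar x_r:r\in\Sigma\})$. By Lemma~\ref{lemS}, the set
$\{Sf_x:x\in\mathcal D'\}$ is relatively compact. Since $\rho(t,x_t)\le t$, and since
$x-\bar x$ vanishes for negative times,
\[
\|\FF(x)(t)-f_x(t)\|\le\ell H\eta e^{\lambda t}.
\]
By $\mathbf{(H_2)}$, $\|S\FF(x)-Sf_x\|_\lambda\le\eta/4$. Therefore
$\chi(S\FF(\mathcal D'))\le\eta/2$. It remains to split $\mathcal D$ into finitely
many such sets $\mathcal D'$, with any $\eta>\chi(\mathcal D)$.
\end{proof}

The following existence theorem allows the control to depend on the whole trajectory.

\begin{thm}\label{exist}
\begin{enumerate}
\item[(i)] Let $\mathbf u:\C_\phi\to L^\infty(0,\tau;\UU)$ be continuous with
relatively compact range. Then some $x\in\C_\phi$ is a mild solution for the control
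$\mathbf u(x)$.
\item[(ii)] In case \textup{(b)}, let $u$ be a bounded control, and let $x\in\C_\phi$
satisfy \eqref{mild} on $[0,s]$. Then $x$ agrees on $[0,s]$ with a mild solution for
$u$.
\item[(iii)] The mild solutions for the controls in a compact subset of
$L^\infty(0,\tau;\UU)$ form a relatively compact subset of $\C$.
\end{enumerate}
\end{thm}

\begin{proof}
The map $\mathcal P(x)=x^0+S(\FF(x)+B\mathbf u(x))$ is continuous and has bounded
range. Let $\mathcal E$ be the intersection of $\C_\phi$ with a closed ball containing
this range. Adding a relatively compact set does not increase $\chi$. So
Lemma~\ref{cond} and Darbo's theorem give a fixed point in $\mathcal E$, which proves
(i).

For (ii), take $\mathbf u\equiv u$ and replace $\C_\phi$ by its closed convex subset of
functions equal to $x$ on $[0,s]$. This subset is invariant under $\mathcal P$, because
$\rho(t,\psi)\le t$.

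Finally, the set $\mathcal D$ in (iii) is bounded, and \eqref{mild} gives
$\chi(\mathcal D)\le\chi(S\FF(\mathcal D))\le\frac12\chi(\mathcal D)$. Hence
$\chi(\mathcal D)=0$.
\end{proof}

\section{Approximate controllability for equation \eqref{eq}}\label{sec5}

We can now prove our main controllability result.

\begin{thm}\label{main}
Assume $\mathbf{(H_1)}$, $\mathbf{(H_2)}$ and \textup{\textbf{(K)}}, and suppose that
the linear part is approximately controllable on $[0,\tau]$. Then \eqref{eq} is
approximately controllable on $[0,\tau]$ for every admissible triple. More precisely,
for all $d\in X$, $\varepsilon>0$ and $x_1^*,\dots,x_k^*\in X^*$, there are a bounded
control and a corresponding mild solution $x$ such that
\[
\|x(\tau)-d\|<\varepsilon,\qquad
\langle x(\tau)-d,x_j^*\rangle=0\quad(1\le j\le k).
\]
\end{thm}

\begin{proof}
We may assume that the $x_j^*$ are linearly independent. Since $\RR_0=X$, the linear
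map $u\mapsto(\langle LBu,x_j^*\rangle)_j$ from $L^\infty(0,\tau;\UU)$ to $\mathbb R^k$
has dense range, and so is onto. Choose bounded controls $w_i$ with
$\langle LBw_i,x_j^*\rangle=\delta_{ij}$, and put $Wz=\sum_i\langle z,x_i^*\rangle w_i$.
The operator $W$ has finite rank, does not depend on $\varepsilon$, and satisfies
\begin{equation}\label{W}
\langle z-LBWz,x_j^*\rangle=0,\qquad z\in X,\ 1\le j\le k.
\end{equation}

In case (a) let $s=\tau$. Otherwise we are in case (b), and we choose $s<\tau$ with
$M_\tau\int_s^\tau m(t)\,dt\le\varepsilon$. Define the continuous map
\[
p(x)=d-x^0(\tau)-L\big(\mathbf 1_{[0,s]}\FF(x)\big),\qquad x\in\C_\phi .
\]

\textbf{Step (1): control modulo $\RR_s$.} The set $q_sp(\C_\phi)$ is relatively
compact, by (a) or by Lemma~\ref{lemK}(ii). The operator $q_sLB$ has dense range on
$L^\infty(0,\tau;\UU)$. Lemma~\ref{sel} therefore gives a continuous map $\mathbf u$
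from $\C_\phi$ into a compact set $\mathcal U_1\subset L^\infty(0,\tau;\UU)$ such that
$p_1(x)=p(x)-LB\mathbf u(x)$ satisfies
\begin{equation}\label{st1}
\dist(p_1(x),\RR_s)\le\varepsilon,\qquad x\in\C_\phi .
\end{equation}

\textbf{Step (2): control inside $\RR_s$.} The set
\[
\mathcal U=\mathcal U_1+\overline{\{Wz:\|z\|\le3\varepsilon\}}
\]
is compact in $L^\infty(0,\tau;\UU)$. Let $\mathcal S$ be the set of those
$x\in\C_\phi$ that satisfy \eqref{mild} on $[0,s]$ for some control in $\mathcal U$. It
is nonempty by Theorem~\ref{exist}(i).

We claim that $p(\mathcal S)$ is relatively compact in $X$. In case (a) this is clear.
In case (b), $p(x)$ depends only on $x|_{[0,s]}$. By Theorem~\ref{exist}(ii),
$p(\mathcal S)$ is then the image under $p$ of the set of mild solutions for the
controls in $\mathcal U$. That set is relatively compact by Theorem~\ref{exist}(iii),
and the claim follows.

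Hence $p_1(\mathcal S)$ is also relatively compact. In view of \eqref{st1}, we can apply
Lemma~\ref{sel} to the operator $LB$ on the space of bounded controls vanishing on
$[0,s]$. We obtain a continuous map $\mathbf v$ from $\C_\phi$ into this space, with
relatively compact range, such that
\begin{equation}\label{st2}
\|p_1(x)-LB\mathbf v(x)\|\le2\varepsilon,\qquad x\in\mathcal S .
\end{equation}

\textbf{Step (3): the fixed point.} For $x\in\C_\phi$ put
\begin{align*}
e(x)&=d-x^0(\tau)-L\big(\FF(x)+B\mathbf u(x)+B\mathbf v(x)\big)\\
&=p_1(x)-LB\mathbf v(x)-L\big(\mathbf 1_{]s,\tau]}\FF(x)\big).
\end{align*}
By \eqref{st2} and the choice of $s$, we have $\|e(x)\|\le3\varepsilon$ for
$x\in\mathcal S$. Let $\hat e(x)$ be the radial retraction of $e(x)$ onto the closed ball
of radius $3\varepsilon$ about $0$. By Theorem~\ref{exist}(i), some $x$ is a mild solution
for the control
\[
\mathbf u(x)+\mathbf v(x)+W\hat e(x).
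\]
On $[0,s]$ this control agrees with $\mathbf u(x)+W\hat e(x)$, which belongs to
$\mathcal U$. So $x\in\mathcal S$, and $\hat e(x)=e(x)$. Consequently
\[
d-x(\tau)=e(x)-LBWe(x).
\]
By \eqref{W}, every $x_j^*$ vanishes on this vector, and its norm is at most
$3(1+\|LBW\|)\varepsilon$. Since $\varepsilon$ is arbitrary, the proof is complete.
\end{proof}

\begin{rem}
By Lemma~\ref{lemDEE}, Theorem~\ref{main} contains \cite[Theorem 5.1]{DEE} and adds the
exact constraints to its conclusion. No separability, reflexivity or convexity property
of $X$ or $\UU$ has been used.
\end{rem}

For the converse, the nonlinearity must be able to read the recent past. We use the
following assumption, which $C_\gamma$ satisfies.
\begin{enumerate}
\item[$\mathbf{(H_4)}$] Restriction to $[-\tau,0]$ is a bounded map from $\HH$ into
$C([-\tau,0];X)$.
\end{enumerate}

\begin{thm}\label{conv}
Assume $\mathbf{(H_1)}$--$\mathbf{(H_4)}$, and suppose that $q_sU(\tau,s)$ is not compact
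for some $s<\tau$. Let $N>0$, $0<h<\tau-s$, $\phi=0$ and $\rho(t,\psi)=t-h$. Then there
are $\delta>0$ and a continuous $F$, globally Lipschitz in $\psi$ and with $\|F\|\le N$,
such that every mild solution of \eqref{eq}, for every control, satisfies
$\|x(\tau)\|\ge\delta$. Moreover, each bounded control has exactly one mild solution.
\end{thm}

\begin{proof}
Put $s'=s+h$, and take $J$ and $\Pi$ from Lemma~\ref{lemJ}. By Lemma~\ref{ray}, there
are a Lipschitz map $\Phi:X/\RR_s\to X$ and $\delta>0$ such that
\[
\|J\|\,\|\Phi(a)\|\le N,\qquad
\|a+q_sU(\tau,s)\Phi(a)\|\ge\delta\qquad\text{for all }a\in X/\RR_s .
\]
For $(t,\psi)\in[0,\tau]\times\HH$ define $\psi^{[t]}\in C([0,s];X)$ by
\[
\psi^{[t]}(r)=\psi(r+h-\max\{t,s'\}).
\]
The argument of $\psi$ lies in $[-\tau,0]$. Set
\[
F(t,\psi)=\Big(J\Phi\big(q_s\Pi\psi^{[t]}\big)\Big)(t).
\]
By $\mathbf{(H_4)}$, $F$ is continuous, and is globally Lipschitz in $\psi$, uniformly
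in $t$. It is bounded by $N$ and vanishes for $t\le s'$. For $x\in\C_\phi$ and $t\ge s'$
we have $(x_{t-h})^{[t]}=x|_{[0,s]}$. Therefore
\[
\FF(x)=J\Phi\big(q_s\Pi(x|_{[0,s]})\big).
\]

Let $x$ be a mild solution for a control $u$. Then $x=SBu$ on $[0,s]$. Since
$LB(\mathbf 1_{]s,\tau]}u)\in\RR_s$, Lemma~\ref{lemJ}(ii) gives
\[
q_s\Pi(x|_{[0,s]})=q_sLB(\mathbf 1_{[0,s]}u)=q_sLBu=:a .
\]
Thus $x=S(Bu+J\Phi(a))$. Conversely, this formula defines a mild solution whenever $u$
is bounded. Finally,
\[
\|x(\tau)\|\ge\|q_sx(\tau)\|=\|a+q_sU(\tau,s)\Phi(a)\|\ge\delta .\qedhere
\]
\end{proof}

Together, the two theorems give the announced characterization.

\begin{thm}\label{iff}
Under $\mathbf{(H_1)}$--$\mathbf{(H_4)}$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] The linear part is approximately controllable on $[0,\tau]$, and
\textup{\textbf{(K)}} holds.
\item[(ii)] Equation \eqref{eq} is approximately controllable on $[0,\tau]$ for every
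admissible triple.
\item[(iii)] Equation \eqref{eq} is approximately controllable on $[0,\tau]$ whenever
$\phi=0$, the delay is a positive constant, and $F$ is continuous, bounded and globally
Lipschitz in $\psi$.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem~\ref{main} gives (i)$\Rightarrow$(ii). The triples in (iii) are admissible of
type (b), so (ii)$\Rightarrow$(iii). If (iii) holds, the choice $F=0$ gives $\RR_0=X$,
and Theorem~\ref{conv} gives \textbf{(K)}.
\end{proof}

\begin{rem}\label{point}
If $G=0$ and $s+2h<\tau$, the counterexample can be made to depend only on $t$ and
$x(t-h)$. Take any $J$ as in Lemma~\ref{lemJ}(i) whose values vanish outside
$[s+h,s+2h]$; the construction there gives one if $\omega$ is supported in this interval.
Use the force
\[
\Big(J\Phi\big(q_sU(\tau,t-h)x(t-h)\big)\Big)(t)
\]
on $[s+h,s+2h]$, and $0$ elsewhere. For $r\in[s,s+h]$ we have
$q_sU(\tau,r)x(r)=q_sLB(\mathbf 1_{[0,r]}u)=q_sLBu$, so the proof of
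Theorem~\ref{conv} is unchanged.
\end{rem}

\begin{rem}
The delay cannot be omitted from the converse. On $\ell^2\times\ell^2$ consider
$y_1'=u$, $y_2'=a(t)y_1$, where $a$ is continuous, vanishes near $\tau$, and is nonzero
at some $t_1\in\,]0,\tau[$. Condition \textbf{(K)} fails. Now add a bounded Lipschitz term
$f(t,x(t))$ with no delay. The linear part is controllable on every interval $[s,t_1]$,
$s<t_1$, so by Theorem~\ref{main} the states reachable at time $t_1$ are dense. The
uncontrolled flow from $t_1$ to $\tau$ is a homeomorphism, so the states reachable at time
$\tau$ are dense as well.
\end{rem}

\section{Applications}\label{sec6}

In this section $\HH=C_\gamma$, and $V=X$ unless stated otherwise.

\subsection{Equations with a scalar memory kernel}

Let $-A$ generate a $C_0$-semigroup $(T(t))_{t\ge0}$ on $X$, and let
\begin{equation}\label{sc}
A(t)=A-b(t)I,\qquad G(t,s)=-C(t,s)A,
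\end{equation}
with real functions $b\in C^1(\mathbb R)$ and $C\in C^1(\mathbb R^2)$. We may take $b$
and $C$ compactly supported. The resolvent operator then exists by
\cite[Theorem 3.7]{Grimmer}, and $U(t,s)=\exp(\int_s^tb)\,T(t-s)$. Put
\[
\MM_\delta=\overline{\operatorname{span}}\{T(\sigma)Bv:\ 0\le\sigma\le\delta,\ v\in\UU\}.
\]
For the heat equation with a convolution kernel, the comparison of reachable sets below
is due to Halanay and Pandolfi \cite{HaPa}. We extend their method, which starts from
MacCamy's transformation, to \eqref{sc}.

\begin{prop}\label{trans}
For \eqref{sc}, assumptions $\mathbf{(H_1)}$ and $\mathbf{(H_3)}$ hold, and
$\RR_s=\MM_{\tau-s}$ for $0\le s<\tau$.
\end{prop}

\begin{proof}
\textbf{Step (1): the two representations.} Let $\Gamma$ be the continuous resolvent
kernel of $C$, so that
\[
\Gamma(t,s)+C(t,s)=-\int_s^t\Gamma(t,r)C(r,s)\,dr=-\int_s^tC(t,r)\Gamma(r,s)\,dr .
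\]
These identities show that $\Gamma$ is of class $C^1$. For $z\in D(A)$, denote by
$Q(t,s)z$ and $\widetilde Q(t,s)z$ the integrals in the first and second line of
\eqref{res}. These lines are Volterra equations for $AR(\cdot,s)z$ and $R(t,\cdot)Az$.
Solving them by means of $\Gamma$ gives
\begin{align*}
Q(t,s)z&=-\int_s^t\Gamma(t,r)(\partial_r-b(r))R(r,s)z\,dr,\\
\widetilde Q(t,s)z&=\int_s^t\Gamma(r,s)(\partial_r+b(r))R(t,r)z\,dr .
\end{align*}
An integration by parts shows that $Q$ and $\widetilde Q$ extend to kernels. In
particular, with $E(t,r)=(\partial_r+b(r))\Gamma(t,r)$,
\begin{equation}\label{Q}
Q(t,s)z=C(t,t)R(t,s)z+\Gamma(t,s)z+\int_s^tE(t,r)R(r,s)z\,dr .
\end{equation}
For $z\in D(A)$, the derivatives in $r$ of $U(t,r)R(r,s)z$ and $R(t,r)U(r,s)z$ are
$U(t,r)Q(r,s)z$ and $-\widetilde Q(t,r)U(r,s)z$. Integration over $[s,t]$ and density
give $\mathbf{(H_1)}$ and $\mathbf{(H_3)}$.

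\textbf{Step (2): a formula for $R$.} Let $P(t,s)=\exp\int_s^t(b(r)+C(r,r))\,dr$. By
\eqref{res}, \eqref{Q} and variation of constants,
\begin{multline}\label{vol}
R(t,s)z=P(t,s)T(t-s)z\\
+\int_s^tP(t,v)T(t-v)\Big[\Gamma(v,s)z+\int_s^vE(v,w)R(w,s)z\,dw\Big]dv .
\end{multline}
For $0\le\sigma\le t-s$ put
\begin{multline*}
k_0(t,s,\sigma)=P(t,t-\sigma)\Gamma(t-\sigma,s)\\
+\int_{t-\sigma}^tP(t,v)E(v,s+\sigma-t+v)P(s+\sigma-t+v,s)\,dv,
\end{multline*}
and let $k_0=0$ for all other real $\sigma$. Define
\[
k_{j+1}(t,s,\sigma)=\int_s^t\int_s^vP(t,v)E(v,w)\,k_j(w,s,\sigma-t+v)\,dw\,dv .
\]
By induction, $k_j$ is a Borel function, vanishes for $\sigma\notin[0,t-s]$, and
satisfies $|k_j|\le c^{j+1}(t-s)^{2j}/(2j)!$. So $k=\sum_jk_j$ is bounded. We claim that
\begin{equation}\label{rep}
R(t,s)z=P(t,s)T(t-s)z+\int_0^{t-s}k(t,s,\sigma)T(\sigma)z\,d\sigma .
\end{equation}
Insert the right side of \eqref{rep} into the integral in \eqref{vol}, and in each term
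take the total argument of $T$ as the new variable $\sigma$. The terms without $k$ give
$k_0$, and the term with $k$ gives $k-k_0$. Thus the right side of \eqref{rep} solves
\eqref{vol}. By Gronwall's lemma, \eqref{vol} has only one bounded solution, and the claim
follows.

\textbf{Step (3): the reachable sets.} If $u=0$ on $[0,s]$, then \eqref{rep} and Fubini's
theorem give $LBu=\int_s^\tau T(\tau-t)B\tilde u(t)\,dt$, where
\[
\tilde u(t)=P(\tau,t)u(t)+\int_s^tk(\tau,r,\tau-t)u(r)\,dr .
\]
Since $P$ is continuous and positive and $k$ is bounded, the Volterra map
$u\mapsto\tilde u$ is a bijection of $L^2(s,\tau;\UU)$. Hence $\RR_s$ and $\MM_{\tau-s}$
have the same annihilator in $X^*$, and they are equal.
\end{proof}

\begin{thm}\label{scalar}
For \eqref{sc}, equation \eqref{eq} is approximately controllable on $[0,\tau]$ for every
admissible triple if and only if $\MM_\tau=X$ and $T(\delta)$ is compact as a map from $X$
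to $X/\MM_\delta$ for all $\delta\in\,]0,\tau]$. If $T$ is analytic, this condition
reduces to $\MM_\tau=X$. If $T$ is a group, it is equivalent to $\MM_\delta=X$ for all
$\delta>0$.
\end{thm}

\begin{proof}
The first assertion follows from Theorem~\ref{iff} and Proposition~\ref{trans}. If $T$ is
analytic, a functional vanishing on $\MM_\delta$ vanishes on $\MM_\tau$, so
$\MM_\delta=\MM_\tau$ for $0<\delta\le\tau$.

Let $T$ be a group that satisfies the condition. A compact operator onto a Banach space
has finite rank, so every $\MM_\delta$ has finite codimension. This codimension is
monotone in $\delta$. Given $\delta_0>0$, there are therefore
$0<\delta<\delta'\le\delta_0$ with $\MM_\delta=\MM_{\delta'}$. Then
$T(\sigma)\MM_\delta\subset\MM_\delta$ for $0\le\sigma\le\delta'-\delta$, and by iteration
for all $\sigma\ge0$. Hence $\MM_{\delta_0}\supset\MM_\delta\supset\MM_\tau=X$. The
converse is immediate.
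\end{proof}

For groups, then, the hypothesis of the short-time method is necessary if all bounded
Lipschitz delayed perturbations are to be approximately controllable.

\subsection{Heat conduction with memory}

Let $D\subset\mathbb R^n$ be any connected open set, bounded or not, let
$\mathcal O\subset D$ be open and nonempty, and let $X=\UU=L^p(D)$ with $1\le p<\infty$.
With Dirichlet boundary conditions, consider
\begin{equation}\label{heat}
\partial_ty=\Delta y+b(t)y+\int_0^tC(t,s)\Delta y(s)\,ds+\mathbf 1_{\mathcal O}u
+g\big(t,y(t-\sigma(\|y(t)\|))\big).
\end{equation}
Here $b$ and $C$ are as in \eqref{sc}, and $\sigma:[0,\infty[\,\to[0,\infty[$ is
continuous. The map $g:[0,\tau]\times X\to X$ is continuous, bounded, and Lipschitz in its
second variable on bounded sets, uniformly in $t$. An example is
$g(t,w)=\sin(w)/(1+\|w\|)$.

\begin{prop}\label{propheat}
For every history $\phi\in C_\gamma$, equation \eqref{heat} is approximately controllable
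in $L^p(D)$ on $[0,\tau]$.
\end{prop}

\begin{proof}
With $F(t,\psi)=g(t,\psi(0))$ and $\rho(t,\psi)=t-\sigma(\|\psi(0)\|)$, the triple is
admissible of type (b). Let $z\in X^*$ vanish on $\MM_\delta$. Then $T(t)^*z$ solves the
heat equation in $]0,\delta[\,\times D$ in the sense of distributions, so it is smooth and
real analytic in space. It vanishes on $]0,\delta[\,\times\mathcal O$, hence on
$]0,\delta[\,\times D$. Weak$^*$ continuity at $t=0$ gives $z=0$. Thus $\MM_\delta=X$ for
every $\delta>0$, and Theorem~\ref{scalar} applies.
\end{proof}

\subsection{A parabolic system with time-dependent coupling}

Let $\mathcal O\subset D_2\subset D_1$ be nonempty connected open subsets of
$\mathbb R^n$. Let $a\in C_c^1(]0,\tau[)$ be nonzero. On $X=L^2(D_1)\times L^2(D_2)$, with
$\UU=L^2(D_1)$ and Dirichlet conditions, consider
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\partial_ty_1=\Delta y_1-y_1+\mathbf 1_{\mathcal O}u+F_1(t,x_{\rho(t,x_t)}),\\[3pt]
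\partial_ty_2=\Delta y_2-y_2+a(t)\,y_1|_{D_2}+F_2(t,x_{\rho(t,x_t)}),
\end{array}\right.\qquad x=(y_1,y_2).
\end{equation}

\begin{prop}\label{cascade}
The linear part of \eqref{sys} is approximately controllable on $[0,\tau]$. System
\eqref{sys} is approximately controllable for every admissible triple if and only if the
embedding $H_0^1(D_2)\hookrightarrow L^2(D_2)$ is compact.
\end{prop}

\begin{proof}
Let $T_i$ be the semigroup of $\Delta-1$ on $L^2(D_i)$. For $s<\tau$ close to $\tau$, the
linear equations decouple on $[s,\tau]$. By the proof of Proposition~\ref{propheat},
$\RR_s=L^2(D_1)\times\{0\}$, and $q_sU(\tau,s)(z_1,z_2)$ is identified with
$T_2(\tau-s)z_2$. By Lemma~\ref{lemK}(i) and the spectral theorem, \textbf{(K)} is
equivalent to the compactness of the embedding.

In view of Theorem~\ref{iff}, it remains to prove $\RR_0=X$. Let $z=(z_1,z_2)$ be
orthogonal to $\RR_0$. Since $\RR_s\subset\RR_0$, we have $z_1=0$. Write
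$U(\tau,t)^*z=(\varphi_1(t),\varphi_2(t))$. Then $\varphi_2(t)=T_2(\tau-t)z_2$, and
\[
-\partial_t\varphi_1=\Delta\varphi_1-\varphi_1+a\varphi_2
\quad\text{in }]0,\tau[\,\times D_2 .
\]
On $]0,\tau[\,\times\mathcal O$ we have $\varphi_1=0$, hence $a\varphi_2=0$. So
$\varphi_2(t)=0$ on $\mathcal O$ for some $t<\tau$, and by analyticity $\varphi_2(t)=0$ on
$D_2$. As $T_2(\tau-t)$ is injective, $z_2=0$.
\end{proof}

If $D_1=\mathbb R^n$ and $D_2$ is bounded, the answer is positive. Yet $U(t,s)$ is not
compact, and the linear part is not approximately controllable on short final intervals.

If $D_1=D_2=\mathbb R^n$, then $A(t)=(1-\Delta)I-a(t)E_0$ with a constant nilpotent matrix
$E_0$, and all these operators commute. With $V=X_\alpha(t_0)$ and the nonlinearity of
Theorem~\ref{conv}, every assumption of \cite[Theorem 5.1]{DEE} holds except the
compactness of $U(t,s)$, and the conclusion of that theorem fails.

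\subsection{The wave equation}

Let $D\subset\mathbb R^n$ be a smooth bounded domain, and let $\mathcal O\subset D$ be open
with $D\setminus\overline{\mathcal O}\ne\emptyset$.

\begin{prop}
For every $\tau>0$, every $N>0$ and every sufficiently small $h>0$, there is a continuous map
$g:[0,\tau]\times H_0^1(D)\times L^2(D)\to L^2(D)$, globally Lipschitz in the state and
bounded by $N$, such that the Dirichlet problem
\[
\partial_t^2y=\Delta y+\mathbf 1_{\mathcal O}u+g\big(t,y(t-h),\partial_ty(t-h)\big)
\]
with zero history is not approximately controllable in $H_0^1(D)\times L^2(D)$ on
$[0,\tau]$.
\end{prop}

\begin{proof}
By finite speed of propagation, there is $s<\tau$ such that all elements of $\RR_s$ vanish
on a fixed ball in $D\setminus\overline{\mathcal O}$. So $\RR_s$ has infinite codimension.
As $U(\tau,s)$ is invertible, $q_sU(\tau,s)$ is not compact.

Let $s+2h<\tau$, and take a smooth function $\zeta$ equal to $0$ on $[0,s+h]$ and to $1$ on
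$[s+2h,\tau]$. If $w$ is the free wave with state $z$ at time $s$, put
$Jz=(0,\,2\zeta'\partial_tw+\zeta''w)$. This force produces the solution $\zeta w$, so
$LJz=U(\tau,s)z$. It acts only in the second component and vanishes outside $[s+h,s+2h]$.
Remark~\ref{point} now gives the required $g$.
\end{proof}

This holds even when the linear wave equation is exactly controllable in time $\tau$. The
map $g$ is nonlocal in space, and its Lipschitz constant is not claimed to be small.

\begin{thebibliography}{99}

\bibitem{AMD} S. Arora, M. T. Mohan and J. Dabas, \emph{Existence and approximate
controllability of non-autonomous functional impulsive evolution inclusions in Banach
spaces}, arXiv:2010.05500.

\bibitem{BG} A. E. Bashirov and N. Ghahramanlou, \emph{On partial approximate
controllability of semilinear systems}, Cogent Engineering \textbf{1} (2014), 965947.

\bibitem{Darbo} G. Darbo, \emph{Punti uniti in trasformazioni a codominio non compatto},
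Rend. Sem. Mat. Univ. Padova \textbf{24} (1955), 84--92.

\bibitem{DEE} M. A. Diop, M. Elghandouri and K. Ezzinbi, \emph{Approximate controllability
for nonautonomous integrodifferential equations with state-dependent delay},
arXiv:2403.02326.

\bibitem{Fu} X. Fu, \emph{Approximate controllability of semilinear non-autonomous evolution
systems with state-dependent delay}, Evol. Equ. Control Theory \textbf{6} (2017), 517--534.

\bibitem{Grimmer} R. C. Grimmer, \emph{Resolvent operators for integral equations in a Banach
space}, Trans. Amer. Math. Soc. \textbf{273} (1982), 333--349.

\bibitem{GL} C. D. Guevara and H. Leiva, \emph{Controllability of impulsive semilinear
evolution equations with memory and delay in Hilbert spaces}, arXiv:2007.05570.

\bibitem{HaPa} A. Halanay and L. Pandolfi, \emph{Approximate controllability and lack of
controllability to zero of the heat equation with memory}, arXiv:1404.2745.

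\bibitem{HKWW} F. Hartung, T. Krisztin, H.-O. Walther and J. Wu, \emph{Functional differential
equations with state-dependent delays: theory and applications}, Handbook of Differential
Equations: Ordinary Differential Equations, Vol.~3, Elsevier, 2006, 435--545.

\bibitem{HP} H. R. Henr\'iquez and M. F. Pinaud, \emph{Controllability of time-varying lumped
semilinear systems}, arXiv:2608.31131.

\bibitem{HMN} Y. Hino, S. Murakami and T. Naito, \emph{Functional Differential Equations with
Infinite Delay}, Lecture Notes in Math. 1473, Springer, 1991.

\bibitem{JAM} J. Jindal, S. Arora and M. T. Mohan, \emph{Approximate controllability of neutral
integro-differential inclusions associated with hemivariational inequalities in Banach spaces
with uniformly convex dual}, arXiv:2610.33634.

\bibitem{Klee} V. L. Klee, \emph{Some topological properties of convex sets}, Trans. Amer.
Math. Soc. \textbf{78} (1955), 30--45.

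\bibitem{LS} P.-K. Lin and Y. Sternfeld, \emph{Convex sets with the Lipschitz fixed point
property are compact}, Proc. Amer. Math. Soc. \textbf{93} (1985), 633--639.

\bibitem{Mah1} N. I. Mahmudov, \emph{Approximate controllability of semilinear deterministic
and stochastic evolution equations in abstract spaces}, SIAM J. Control Optim. \textbf{42}
(2003), 1604--1622.

\bibitem{Mah2} N. I. Mahmudov, \emph{Finite-approximate controllability of evolution systems
via resolvent-like operators}, arXiv:1806.06930.

\bibitem{NS} K. Naito and T. I. Seidman, \emph{Invariance of the approximately reachable set
under nonlinear perturbations}, SIAM J. Control Optim. \textbf{29} (1991), 731--750.

\bibitem{Pruss} J. Pr\"uss, \emph{Evolutionary Integral Equations and Applications},
Birkh\"auser, 1993.

\end{thebibliography}
\end{document}
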